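# The critical return time exponent of the projected accelerated weight histogram algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated weight histogram (AWH) algorithm estimates free energy differences by tuning a design parameter while it samples. Hult and Wu proved almost sure convergence on finite state spaces when the parameter is projected onto a hyper-rectangle containing an optimal value. We determine how far this extends to countable state spaces, in terms of the return time $\tau$ to a fixed state when the parameter is frozen. Convergence holds if $\mathbb P(\tau>t)\le C\exp(-ct^{3/7})$ uniformly over the hyper-rectangle and $c$ exceeds a constant depending only on the settings of the algorithm. It can fail for a smaller $c>0$. We construct a model with two parameter values and non-reversible kernels in which, from a suitable initial state and with probability close to one, the design parameter converges to a corner of the hyper-rectangle although the centre is optimal. Without the projection, the algorithm converges almost surely on the same model. In finite versions of the model, all frozen chains hit a fixed state in expected time at most $T$, yet the estimate remains wrong for order $T^{3/2}/\sqrt{\log T}$ steps.

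## 1 Introduction

Let $\mathcal X$ be a countable state space and $\mathcal L$ a finite parameter set. An energy $E:\mathcal X\times\mathcal L\to\mathbb R$ defines the Gibbs measures
$$\pi_\lambda(x)=e^{F(\lambda)-E(x,\lambda)},\qquad F(\lambda)=-\log\sum_{x}e^{-E(x,\lambda)},$$
where the sums are assumed finite. The AWH algorithm [12, 13] estimates the differences $F(\lambda)-F(\sigma)$ and expectations under $\pi_\lambda$. It runs a Markov chain on $\mathcal X\times\mathcal L$ whose transitions depend on a design parameter $\theta$, and it adjusts $\theta$ with steps of order $1/n$.

Hult and Wu [10] proved that both kinds of estimates converge almost surely. They take $\mathcal X$ finite for simplicity, and they keep $\theta$ bounded by projecting it onto a hyper-rectangle $H$. This raises the question of what must replace finiteness. The natural objects to examine are the *frozen* chains, obtained by holding $\theta$ fixed. One might expect that uniformly bounded return time moments of all orders would be enough. We show that they are not.

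Earlier convergence results make assumptions of a different kind. The analysis of the Wang–Landau algorithm in [7] uses uniformly ergodic kernels. The recursion also appears in self-adjusted mixture sampling [16] and in Times Square sampling [14], the latter on a compact state space. The general theory of [1] requires a geometric drift condition, and Atchadé and Fort [3] prove laws of large numbers for adaptive chains under polynomial drift. In both [1] and [3], one drift function serves all parameter values, so it controls the adaptive chain directly. In the negative direction, an adaptive Gibbs sampler can be transient although its frozen chains are ergodic [11], and [5] gives unstable chains controlled by an adversary. In those examples the adaptation is designed to cause the failure. Here it is the AWH update, and only the model is chosen.

In this paper the critical tail of the frozen return time is shown to be $\exp(-ct^{3/7})$.

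- If $H$ contains an optimal parameter and this tail bound holds uniformly over $H$ with $c$ sufficiently large, the algorithm converges from every initial condition (Theorem 3.4). No drift function is assumed.
- For a small $c>0$, there is a model with $|\mathcal L|=2$, a uniform target and non-reversible kernels on which the projected algorithm, suitably started, converges to a wrong limit with high probability. The unprojected algorithm converges on this model (Theorem 4.5).
- Truncating the model gives a lower bound on the burn-in under the hypotheses of [10] (Corollary 4.7).

We do not determine the critical value of $c$, nor the critical tail for reversible kernels.

The exponent arises as follows. Near time $n$, the parameter moves by about $t/n$ in $t$ steps, so freezing it for $t$ steps costs a factor $\exp(t^3/n^2)$ in likelihood. Freezing it on successive blocks of length $n^{2/3}$ costs $\exp(n^{1/3})$ over the whole past. At the same cost it can be frozen for one further window of length $n^{7/9}$, and $n^{1/3}=(n^{7/9})^{3/7}$.

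The counterexample attains both costs. It borrows the idea of Szilard's engine [15], with Bennett's observation that the engine must erase its memory [4]. The design parameter serves as the memory, and the projection erases it. Projections are known to be able to create spurious attractors of the limit ODE (see the discussion in [2]), but that is not the mechanism here. At our wrong limit the mean field points strictly into $H$.

Section 2 describes the algorithm. Section 3 proves convergence, and Section 4 contains the counterexample. The Appendix states the standard results that are used.

## 2 The Accelerated Weight Histogram Algorithm

For each $\lambda\in\mathcal L$, let $q_\lambda$ be an irreducible aperiodic kernel on $\mathcal X$ with invariant distribution $\pi_\lambda$. As in [10], reversibility is not required. For $\theta\in\mathbb R^{\mathcal L}$ define
$$w_\theta(\lambda|x)=\frac{e^{\theta(\lambda)-E(x,\lambda)}}{\sum_\sigma e^{\theta(\sigma)-E(x,\sigma)}},\qquad p_\theta(\lambda)=\frac{e^{\theta(\lambda)-F(\lambda)}}{\sum_\sigma e^{\theta(\sigma)-F(\sigma)}},\qquad \mu_\theta=\sum_\lambda p_\theta(\lambda)\pi_\lambda .$$
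Then $\mu_\theta(x)w_\theta(\lambda|x)=p_\theta(\lambda)\pi_\lambda(x)$.

Fix a strictly positive target distribution $\rho$ on $\mathcal L$, a block length $N_I\ge1$ and a compact hyper-rectangle $H\subset\mathbb R^{\mathcal L}$. A parameter $\theta_*$ is *optimal* if $p_{\theta_*}=\rho$, that is, if $\theta_*-F-\log\rho$ is constant.

The algorithm starts from given $X_0$, $\Lambda_0$ and $\theta_0\in H$. For $nN_I<k\le(n+1)N_I$ it sets $\vartheta_k=\theta_n$ and draws
$$X_k\sim q_{\Lambda_{k-1}}(X_{k-1},\cdot),\qquad \Lambda_k\sim w_{\vartheta_k}(\cdot|X_k).$$
Let $\bar w_n$ be the mean of $w_{\theta_n}(\cdot|X_k)$ over this block. The update is
$$\theta_{n+1}=\Pi_H\Big[\theta_n-\log\frac{n\rho+\bar w_n}{(n+1)\rho}\Big],\tag{2.1}$$
where the operations are coordinatewise and $\Pi_H$ clips each coordinate to its interval. The *unprojected* algorithm omits $\Pi_H$.

### 2.1 The estimators

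The estimators of $F(\lambda)-F(\sigma)$ and $\pi_\lambda$ are
$$\theta_n(\lambda)-\theta_n(\sigma)-\log\frac{\rho(\lambda)}{\rho(\sigma)}\qquad\text{and}\qquad \hat\pi_{\lambda,l}(x)=\frac{\sum_{k\le l}1_{\{X_k=x\}}w_{\vartheta_k}(\lambda|X_k)}{\sum_{k\le l}w_{\vartheta_k}(\lambda|X_k)}.$$
A run is called *consistent* if, for all $\lambda,\sigma$, the first converges to $F(\lambda)-F(\sigma)$ and the second converges to $\pi_\lambda$ in total variation. The latter gives convergence of the adaptive ergodic averages of [10] for all bounded functions.

### 2.2 The frozen chains

The frozen kernel is
$$P_\theta(x,y)=\sum_\lambda w_\theta(\lambda|x)q_\lambda(x,y).$$
It is irreducible with invariant distribution $\mu_\theta$. Write $\mathbb P^\theta_x$ and $\mathbb P^\theta_\mu$ for the laws of this chain started from $x$ and from $\mu_\theta$. Fix a state $o$ and let $\tau=\min\{k\ge1:X_k=o\}$.

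In the algorithm, $\vartheta_k$ is a function of $X_1,\dots,X_{k-1}$. With $\mathcal F_k=\sigma(X_1,\dots,X_k)$, we have $\mathbb P(X_{k+1}=y\mid\mathcal F_k)=P_{\vartheta_k}(X_k,y)$ for $k\ge1$. Below, $|\cdot|$ is the maximum norm on $\mathbb R^{\mathcal L}$, and
$$B=N_I\max\{2/\min\rho,\ \operatorname{diam}H\}.$$

**Lemma 2.1.** *For all $k\ge1$, $|\vartheta_{k+1}-\vartheta_k|\le B/k$. If $|\theta-\theta'|\le\delta$, then $P_\theta\le e^{2\delta}P_{\theta'}$ and $\mu_\theta\le e^{2\delta}\mu_{\theta'}$ entrywise, and for every $x$,*
$$\sum_{y:P_{\theta'}(x,y)>0}\frac{P_\theta(x,y)^2}{P_{\theta'}(x,y)}\le e^{4\delta^2}.\tag{2.2}$$

**Proof.** The parameter changes only when $k=(n+1)N_I$. For $n=0$ the change is at most $\operatorname{diam}H$, and for $n\ge1$ it is at most $1/(n\min\rho)$. This gives the first bound.

The ratios $w_\theta/w_{\theta'}$ and $p_\theta/p_{\theta'}$ lie in $[e^{-2\delta},e^{2\delta}]$, which gives the entrywise bounds. Under $P_{\theta'}(x,\cdot)$, the ratio $R=P_\theta(x,\cdot)/P_{\theta'}(x,\cdot)$ has mean one and satisfies $(R-e^{2\delta})(R-e^{-2\delta})\le0$. Hence its second moment is at most $2\cosh2\delta-1\le\cosh^22\delta\le e^{4\delta^2}$. ∎

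## 3 Almost Sure Convergence on Countable State Spaces

Let $\mathcal R$ be the event that the algorithm visits $o$ infinitely often. We first show that a fourth moment of $\tau$ gives consistency on $\mathcal R$. The stretched exponential tail is needed only to prove $\mathbb P(\mathcal R)=1$.

### 3.1 Averaging over excursions

Regeneration has long been used for adaptive chains [8]. Since our parameter also changes during excursions, we compare each excursion with a frozen one.

**Lemma 3.1.** *Suppose $\sup_{\theta\in H}\mathbb E_o^\theta\tau^4<\infty$. Let $f_\theta(x)$ be bounded on $H\times\mathcal X$ and Lipschitz in $\theta$ uniformly in $x$, with $\mu_\theta(f_\theta)=0$. Then, almost surely on $\mathcal R$,*
$$\sum_{k\le l}f_{\vartheta_k}(X_k)=O(l^{2/3}).$$

**Proof.** Let $T_1<T_2<\cdots$ be the times $k\ge1$ at which $X_k=o$, so that $T_j\ge j$. Put $\ell_k=\lceil k^{1/3}\rceil$. On $\{T_j=k\}$ define
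$$U_j=\sum_{0\le i<\min(T_{j+1}-k,\ \ell_k)}f_{\vartheta_k}(X_{k+i}),$$
and set $U_j=0$ if $T_j=\infty$.

Condition on $\mathcal F_k$ with $T_j=k$. By Lemma 2.1, the law of the next $\ell_k$ states has a density with respect to $\mathbb P_o^{\vartheta_k}$ that lies between $e^{-B\ell_k^2/k}$ and $e^{B\ell_k^2/k}$. The density is therefore $1+O(k^{-1/3})$.

Under $\mathbb P_o^\theta$, the sum of $f_\theta$ over a full excursion has mean zero by (A.1). Truncating at $\ell_k$ changes the mean by $O(\ell_k^{-3})$. Consequently, on $\{T_j<\infty\}$,
$$|\mathbb E[U_j|\mathcal F_{T_j}]|\le Cj^{-1/3},\qquad \mathbb E[U_j^2|\mathcal F_{T_j}]\le C,\qquad \mathbb P(T_{j+1}-T_j>\ell_{T_j}|\mathcal F_{T_j})\le Cj^{-4/3}.$$
The martingale with increments $j^{-2/3}(U_j-\mathbb E[U_j|\mathcal F_{T_j}])$ is bounded in $L^2$ and hence converges. Kronecker's lemma and the first bound give $\sum_{j\le J}U_j=O(J^{2/3})$.

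By Borel–Cantelli, only finitely many excursions are truncated. On $\mathcal R$, replacing $\vartheta_k$ by its value at the start of the current excursion therefore changes the $k$th summand by $O(k^{-2/3})$. The last, incomplete excursion contributes $O(l^{1/3})$. At most $l$ excursions begin by time $l$, so the claim follows. ∎

The next proof uses the fact that the mean field is the gradient of a convex function in a suitable metric; compare [6]. This allows the projection to be handled directly.

**Lemma 3.2.** *Suppose $H$ contains an optimal $\theta_*$ and $\sup_{\theta\in H}\mathbb E_o^\theta\tau^4<\infty$. Then the run is almost surely consistent on $\mathcal R$.*

**Proof.** Put $V_n=\sum_\lambda\rho(\lambda)(\theta_n(\lambda)-\theta_*(\lambda))^2$. The argument of $\Pi_H$ in (2.1) equals $\theta_n+(1-\bar w_n/\rho)/(n+1)+O(n^{-2})$, and clipping moves no coordinate away from $\theta_*$. Hence
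$$V_{n+1}\le V_n-\frac{2}{n+1}\big(\Delta(\theta_n)+e_n\big)+O(n^{-2}),\tag{3.1}$$
where $e_n=(\theta_n-\theta_*)\cdot(\bar w_n-p_{\theta_n})$ and
$$\Delta(\theta)=(\theta-\theta_*)\cdot(p_\theta-\rho)=\sum_\lambda(p_\theta(\lambda)-\rho(\lambda))\log\frac{p_\theta(\lambda)}{\rho(\lambda)}\ge0.$$

Apply Lemma 3.1 to $f_\theta(x)=(\theta-\theta_*)\cdot(w_\theta(\cdot|x)-p_\theta)$. On $\mathcal R$ the partial sums of $e_n$ are $O(n^{2/3})$, so $\sum e_n/(n+1)$ converges by summation by parts. Then (3.1) gives $\sum\Delta(\theta_n)/(n+1)<\infty$.

The increments of $\Delta(\theta_n)$ are $O(1/n)$. If $\Delta(\theta_n)\ge\epsilon$ for a large $n$, it therefore stays above $\epsilon/2$ until time $(1+c\epsilon)n$, for a fixed $c>0$. This contributes a fixed positive amount to the series, so it can happen only finitely often. Thus $\Delta(\theta_n)\to0$ and $p_{\theta_n}\to\rho$, which is the convergence of the free energy estimates.

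Finally, apply Lemma 3.1 to $w_\theta(\lambda|\cdot)-p_\theta(\lambda)$ and to $1_{\{x\}}w_\theta(\lambda|\cdot)-p_\theta(\lambda)\pi_\lambda(x)$. This gives $\hat\pi_{\lambda,l}(x)\to\pi_\lambda(x)$ for every $x$. Scheffé's lemma gives convergence in total variation. ∎

### 3.2 Recurrence and convergence of the estimates

Define $c_*=4(|\mathcal L|\log37+932B^2+9B)$. This constant does not depend on the state space, the energy or the kernels.

**Lemma 3.3.** *Suppose that, for some $c>c_*$ and $C<\infty$,*
$$\sup_{\theta\in H}\mathbb P_o^\theta(\tau>t)\le Ce^{-ct^{3/7}}\qquad\text{for all }t\ge0.\tag{3.2}$$
*Then $\mathbb P(\mathcal R)=1$.*

**Proof.** Condition on $X_1=x_1$. For an integer $M\ge2$, let $T=\lceil M^{7/3}\rceil$ and
$$\mathcal A_M=\{X_k\ne o\text{ for }M^3<k\le M^3+T\}.$$
Outside $\mathcal R$, the event $\mathcal A_M$ occurs for all large $M$. It therefore suffices to prove $\mathbb P(\mathcal A_M)\to0$.

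*Step 1: discretizing the parameter path.* Let $\mathcal N_i$ be a maximal subset of $H$ whose pairwise distances exceed $B/i$. Every point of $H$ is within $B/i$ of $\mathcal N_i$, and $\mathcal N_1$ is a single point. Call $\eta=(\eta_1,\dots,\eta_M)$ *admissible* if $\eta_i\in\mathcal N_i$ and $|\eta_{i+1}-\eta_i|\le9B/i$ for all $i$. Since $9B/i\le18B/(i+1)$, comparing volumes of cubes shows that there are at most $37^{|\mathcal L|M}$ admissible sequences.

For $1\le k<M^3+T$ put
$$(\eta(k),\delta_k)=\begin{cases}(\eta_i,\ 8B/i),& i^3\le k<(i+1)^3,\ i<M,\\ (\eta_M,\ 3BM^{-2/3}),& k\ge M^3.\end{cases}$$
Let $G_\eta$ be the event that $|\vartheta_k-\eta(k)|\le\delta_k$ for all these $k$.

These events cover the sample space. To see this, choose $\eta_i\in\mathcal N_i$ within $B/i$ of $\vartheta_{i^3}$. By Lemma 2.1 the parameter moves by at most $7B/i$ between times $i^3$ and $(i+1)^3$, and by at most $2BM^{-2/3}$ in the final window. So $\eta$ is admissible and $G_\eta$ occurs. Note also that
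$$\sum_k\delta_k^2\le 7\cdot64B^2M+18B^2M=466B^2M.$$

*Step 2: change of measure.* Let $\mathbb Q_\eta$ be the law of the inhomogeneous Markov chain with $X_1=x_1$ and kernels $P_{\eta(k)}$. Regard $\vartheta_k$ as a function of the path, and set
$$L=\prod_{1\le k<M^3+T}1_{\{|\vartheta_k-\eta(k)|\le\delta_k\}}\frac{P_{\vartheta_k}(X_k,X_{k+1})}{P_{\eta(k)}(X_k,X_{k+1})}.$$
Then $\mathbb P(\mathcal A_M\cap G_\eta)=\mathbb E_{\mathbb Q_\eta}[L1_{\mathcal A_M}]$. Successive conditioning with (2.2) gives $\mathbb E_{\mathbb Q_\eta}L^2\le\exp(4\sum_k\delta_k^2)$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal A_M\cap G_\eta)\le e^{932B^2M}\,\mathbb Q_\eta(\mathcal A_M)^{1/2}.$$

*Step 3: comparison with stationarity.* The law of $X_1$ is at most $\mu_{\eta_1}/\min_\lambda\pi_\lambda(x_1)$. Domination by a multiple of $\mu_{\eta_i}$ is preserved by $P_{\eta_i}$, and $\mu_{\eta_i}\le e^{18B}\mu_{\eta_{i+1}}$. So under $\mathbb Q_\eta$ the law of $X_{M^3}$ is at most $C_1e^{18BM}\mu_{\eta_M}$, where $C_1$ does not depend on $M$ or $\eta$. By (A.2) and (3.2),
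$$\mathbb Q_\eta(\mathcal A_M)\le C_1e^{18BM}\sum_{t\ge T}Ce^{-ct^{3/7}}\le C_2e^{18BM-cM/2}.$$
Summing over admissible $\eta$ gives $\mathbb P(\mathcal A_M)\le C_3e^{-(c-c_*)M/4}$, which tends to zero. ∎

**Theorem 3.4.** *Let $\mathcal X$ be countable and $\mathcal L$ finite. Assume that $H$ contains an optimal parameter and that (3.2) holds for some state $o$ and some $c>c_*$. Then the projected AWH algorithm is almost surely consistent from every initial condition.*

**Proof.** Condition (3.2) bounds the fourth moment of $\tau$ uniformly over $H$. Combine Lemmas 3.2 and 3.3. ∎

In particular, a uniform tail bound $C\exp(-at^\gamma)$ suffices for any $a>0$ and $\gamma>3/7$. On a finite state space the tails are uniformly exponential, so the theorem contains the consistency statements of [10].

## 4 Failure of Convergence at the Critical Exponent

Throughout this section, $\mathcal L=\{+1,-1\}$, $\rho$ is uniform, $N_I=1$ and $H=[-b,b]^2$ with $b>0$. We call $\Lambda_k$ the *label*, and we write $\theta^c(\lambda)=\lambda b$ for a corner of $H$. With $m_k=w_{\theta_{k-1}}(+|X_k)-w_{\theta_{k-1}}(-|X_k)$, the conditional mean of $\Lambda_k$, the update is
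$$\theta_k(\lambda)=\Pi_{[-b,b]}\big[\theta_{k-1}(\lambda)-\log(1+\lambda m_k/k)\big].\tag{4.1}$$

Away from $o$, the chain will run through a sequence of cycles. At the start of each cycle it draws a random number $y$ and writes it into $\theta$. It then uses the resulting bias of the labels to bring $y$ close to zero. Finally it pushes $\theta$ against the corner, which erases the record. Because $y$ has been compressed, the next cycle can have half the stationary mass and still be reached by the algorithm.

### 4.1 Construction of the model

Let $A=10^4$, and choose positive integers $z_1$, $n_1$ and $t_1,t_2,\dots$ such that
$$n_{j+1}=n_j+4t_j,\qquad An_j^{2/3}\le t_j\le2n_j^{7/9}.\tag{4.2}$$
Each cycle $j$ is declared either *strict* or *lenient*. These choices are made in Section 4.3. We always take $n_1$ sufficiently large in terms of $b$. Put
$$D_j=\lfloor t_j^2/(8n_j)\rfloor,\qquad \beta_j=2\exp(-10^{-9}t_j^3/n_j^2).$$
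Then $D_j\ge\max\{300,\ t_j^2/(10n_j)\}$ and $\beta_j\le2^{-9}$.

**States.** The state space consists of $o$, the *lead-in* states $s=0,1,\dots,n_1$, and for each $j\ge1$ the states of cycle $j$:
$$(s,y,z),\qquad n_j<s\le n_{j+1},\quad y\in\mathbb Z/4D_j\mathbb Z,\quad 0\le z<z_1+j.$$
We call $s$ the *clock* and $z$ the *credit*. The clock values of a cycle are divided into four consecutive phases I–IV, each of length $t_j$.

Let $I_j=\{D_j+1,\dots,2D_j\}$, and let $S_j$ be the set of residues of integers of absolute value at most $D_j/300$. Then $|S_j|\le D_j/100$.

**Moves.** Under label $\lambda$, the chain moves from states other than $o$ as follows.

1. From a lead-in state $s<n_1$ it moves to $s+1$. From $n_1$ it moves to $(n_1+1,y',z_1)$, with $y'$ uniform on $I_1$.
2. From $(s,y,z)$ in cycle $j$, it first replaces $y$ by $y+\lambda$ in phase II and by $y-\lambda$ in phase IV. In phases I and III, $y$ is unchanged. If $s<n_{j+1}$, the clock then advances by one.
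3. If $s=n_{j+1}$, the cycle is *passed* when the updated $y$ lies in $S_j$, and *failed* otherwise. Let $y'$ be uniform on $I_{j+1}$. After a pass the chain moves to $(s+1,y',z+1)$. After failing a lenient cycle with $z\ge8$ it moves to $(s+1,y',z-8)$. After any other failure it moves to $o$.

Let $Q_\lambda$ be the resulting substochastic kernel on $\mathcal X\setminus\{o\}$.

**Weights.** On the lead-in, put $(g_+,g_-)=2^{-z_1-3}(1,3)$. Let $r_j(y)=\lfloor2n_jy/t_j\rfloor$ for $y\in I_j$, and $r_j(y)=0$ otherwise. Note that $r_j(y)\le t_j/2$. In cycle $j$ put $g_\lambda=2^{-j-z}D_j^{-1}\gamma_\lambda$, where $\gamma_\lambda$ is given by the table.

| Position in the cycle | $(\gamma_+,\gamma_-)$ | Type of state |
|---|---|---|
| first $r_j(y)$ steps of phase I | $(3,1)$ | write |
| rest of phase I, and phase II | $(3,3)$ | neutral |
| phase III | $(3,9)$ | reset |
| phase IV | $(9,9)$ | neutral |

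**Lemma 4.1.** *The weights and moves can be completed at $o$ so that the energy defined by $e^{-E(x,\lambda)}=e^{-\lambda b}g_\lambda(x)$ satisfies $F(+1)=F(-1)$ and $\pi_\lambda(o)\ge2/3$, and so that each $q_\lambda$ is irreducible, aperiodic and $\pi_\lambda$-invariant.*

**Proof.** We first check that $g_\lambda Q_\lambda\le g_\lambda$. Within the lead-in and within a cycle, the moves are injective and never decrease the weight. The flow from $n_1$ into $(n_1+1,y',z_1)$ is at most $3\cdot2^{-z_1-3}/D_1$, which is less than the weight of that state. The flow from cycle $j$ into $(n_{j+1}+1,y',z')$ is at most
$$\frac1{D_{j+1}}\cdot\frac{9\cdot2^{-j}}{D_j}\Big(|S_j|\,2^{-(z'-1)}+4D_j\,2^{-(z'+8)}\Big)\le\frac{2^{-j-z'}}{D_{j+1}}\cdot9\Big(\frac1{50}+\frac1{64}\Big)<\frac{2^{-(j+1)-z'}}{D_{j+1}}.$$
The right side is at most the weight of the receiving state.

Cycle $j$ has total weight at most $288\,t_j2^{-j}$. By (4.2), $t_j$ grows at most polynomially in $j$. Hence $G_\lambda=\sum_{x\ne o}g_\lambda(x)$ is finite. Set $g_\lambda(o)=e^{\lambda b}Z-G_\lambda$, with $Z$ so large that $g_\lambda(o)\ge2G_\lambda$ for both labels. Then $F(\pm1)=-\log Z$ and $\pi_\lambda(o)\ge2/3$.

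For $x\ne o$ define
$$q_\lambda(o,x)=(g_\lambda-g_\lambda Q_\lambda)(x)/g_\lambda(o),$$
and give the remaining mass, which is at least $1/2$, to $q_\lambda(o,o)$. The invariance equation holds at every $x\ne o$ by definition, and then at $o$ by conservation of mass.

Every state has positive invariant probability and is therefore recurrent. Since the clock increases, any return to a state $x\ne o$ passes through $o$. Thus $q_\lambda$ is irreducible. It is aperiodic because $q_\lambda(o,o)>0$. ∎

The centre of $H$ is thus an optimal parameter. Writing $u_k=2b-\theta_k(+)+\theta_k(-)$, we have
$$m_k=\tanh\Big(\frac12\log\frac{g_+(X_k)}{g_-(X_k)}-\frac{u_{k-1}}2\Big).\tag{4.3}$$
At the corner $\theta^c$, this equals $1/2$, $0$ and $-1/2$ on write, neutral and reset states respectively.

### 4.2 Analysis of one cycle

The chain *enters* cycle $j$ when it moves from clock $n_j$ to clock $n_j+1$. The entry value $y$ is then uniform on $I_j$ and independent of the past. The probabilities in the next three lemmas are conditional on entering and on the history before entry.

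In the proofs we omit the index $j$ and put $\alpha=t/n\le2n^{-2/9}$. Let $\Sigma$ be the sum of the labels in phase II minus their sum in phase IV. The cycle is passed exactly when $y+\Sigma\in S$.

The types of the states visited during the cycle depend only on the entry value $y$. Given the history and $y$, the parameter path in the cycle is therefore deterministic and the labels are independent. This holds for the frozen, projected and unprojected chains alike. Hoeffding's inequality gives, under this conditioning,
$$\mathbb P\big(|\Sigma-\mathbb E\Sigma|\ge D/600\big)\le2\exp\Big(-\frac{D^2}{600^2\cdot4t}\Big)\le\beta.\tag{4.4}$$

**Lemma 4.2.** *For every $\theta\in\mathbb R^2$, the frozen chain passes cycle $j$ with probability at most $\beta_j$.*

**Proof.** All states in phases II and IV are neutral, so their labels have the same law and $\mathbb E\Sigma=0$. The distance from $I$ to $S$ modulo $4D$ exceeds $D/2$. Now apply (4.4). ∎

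**Lemma 4.3.** *Suppose that, in the projected algorithm, $X_{n_j}$ has clock $n_j$, $\theta_{n_j}=\theta^c$, and the chain enters cycle $j$. Then $|\theta_k-\theta^c|\le8t_j/n_j$ throughout the cycle, $\theta_{n_{j+1}}=\theta^c$, and the cycle is failed with probability at most $\beta_j$.*

**Proof.** Let $d_k^\lambda=b-\lambda\theta_k(\lambda)\ge0$, so that $u_k=d_k^++d_k^-$. By (4.1), $d_k^\lambda$ is obtained by adding
$$\lambda\log(1+\lambda m_k/k)\tag{4.5}$$
to $d_{k-1}^\lambda$ and clipping to $[0,2b]$. These increments are at most $2/n$ in absolute value. Hence $d_k^\lambda\le8\alpha$ throughout the cycle, and the upper bound $2b$ is never reached.

All implied constants in this proof are absolute. We have $1/k=(1+O(\alpha))/n$ and $1/n\le\alpha^2$. By (4.3), the increment (4.5) equals $(m+O(\alpha))/n$, where $m=1/2,\ 0,\ -1/2$ according to the type of $X_k$.

After the $r(y)$ write steps,
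$$d^\lambda=\frac{r(y)}{2n}+O(\alpha^2)=\frac yt+O(\alpha^2).$$
The following neutral steps, at most $2t$ in number, change this by $O(\alpha^2)$ in total. So throughout phase II,
$$m_k=-\tanh(u_{k-1}/2)=-y/t+O(\alpha^2).$$

At the start of phase III, $d^\lambda\le2D/t+O(\alpha^2)\le\alpha/4+O(\alpha^2)$. The increments in phase III are all negative, and they sum to $-\alpha/2+O(\alpha^2)$. Both coordinates are therefore clipped to zero by the end of that phase. In phase IV we then have $m_k=0$ and $\theta_k=\theta^c$ exactly.

It follows that $y+\mathbb E\Sigma=O(t\alpha^2)=O(\alpha D)$. For large $n_1$ this is at most $D/600$ in absolute value, and (4.4) completes the proof. ∎

**Lemma 4.4.** *Consider the unprojected algorithm from a given initial condition. Its iterates stay in a deterministic bounded set. For each integer $k_0$ and all sufficiently large $j$, if $X_{n_j+k_0}$ has clock $n_j$ and the chain enters cycle $j$, then it passes that cycle with probability at most $1/2$.*

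**Proof.** Put $v_k=\theta_k(+)-\theta_k(-)$ and $\chi(x)=E(x,-)-E(x,+)$. The function $\chi$ is bounded, and
$$m_k=\tanh\frac{v_{k-1}+\chi(X_k)}2,\qquad v_k=v_{k-1}-2\operatorname{artanh}(m_k/k).$$
Thus $v_k$ lies between $v_{k-1}$ and $-\chi(X_k)$. So $v_k$ is bounded and $|m_k|$ is bounded away from one. The sum $\theta_k(+)+\theta_k(-)$ changes by $-\log(1-m_k^2/k^2)$, which is uniformly summable. This proves the first claim.

Let $v$ be the value of $v_k$ just before entry. During the cycle, $v_k=v+O(\alpha)$ and
$$v_k-v_{k-1}=-\frac2n\tanh\frac{v+\chi(X_k)}2+O(\alpha/n).$$
Between drawing the $i$th label of phase II and the $i$th label of phase IV, there are exactly $t$ neutral updates and $t$ reset updates. By Taylor's formula, the means of these two labels differ by $h(v)\alpha+O(\alpha^2)$, where $h(v)$ depends on neither $i$ nor $y$. Hence
$$\mathbb E\Sigma=h(v)t\alpha+O(\alpha D).$$
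For large $j$, (4.4) shows that $|\Sigma-h(v)t\alpha|\le D/300$ with probability at least $1-\beta$. In that case a pass requires $y$ to be within $D/150$ of $-h(v)t\alpha$ modulo $4D$. At most $D/75+1$ of the $D$ equally likely entry values satisfy this. The probability of passing is therefore at most $1/75+1/300+2^{-9}<1/2$. ∎

### 4.3 Convergence to a wrong limit

**Theorem 4.5.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal L=\{+1,-1\}$, $\rho$ be uniform, $N_I=1$ and $H=[-b,b]^2$. For every $b>0$ and $\varepsilon\in(0,1)$ there is a countable model with irreducible aperiodic kernels, $F(+1)=F(-1)$, and states $o,x_0$ with $\pi_\lambda(o)\ge2/3$, such that:*

1. *For some $C<\infty$ and all $t\ge0$, $\ \sup_{\theta\in\mathbb R^2}\mathbb P_o^\theta(\tau>t)\le Ce^{-c_0t^{3/7}}$.*
2. *From $X_0=x_0$ and any $\Lambda_0$ and $\theta_0\in H$, with probability at least $1-\varepsilon$ the projected algorithm never visits $o$ and $\theta_n\to\theta^c$. On this event the free energy estimate converges to $2b$ instead of $0$, and $\hat\pi_{\lambda,l}(o)=0$ for all $l$.*
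3. *The unprojected algorithm is almost surely consistent from every initial condition.*

**Proof.** Arrange the cycles in consecutive groups. A group that starts after clock value $n$ consists of one strict cycle with $t_j=\lceil n^{7/9}\rceil$, followed by $\lceil n^{1/9}\rceil$ lenient cycles with $t_j=\lceil An_j^{2/3}\rceil$. For large $n_1$, condition (4.2) holds, and the group ends before $2n$ and has length at most $Kn^{7/9}$, where $K=8A$. The constants $c_1,c_2,c_3$ below are positive and absolute.

*Proof of (1).* For large $s$, the interval $[s/2,s]$ contains at least $s^{2/9}/(4K)$ groups, and hence at least $c_1s^{1/3}$ cycles. Cycle $j$ has weight at most $288\,t_j2^{-j}$. Therefore, uniformly in $\theta$,
$$\mu_\theta(\text{clock}>s)\le C\exp(-c_2s^{1/3}).\tag{4.6}$$

Fix $a\in(0,1/2)$ with $K(2a)^{7/9}\le1/16$, and let $t$ be large. Consider the stationary frozen chain on the event $\{\tau>t\}$, and let $s$ be the clock of $X_1$. By (4.6), the case $s>at^{9/7}$ has probability at most $C\exp(-c_2a^{1/3}t^{3/7})$.

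In the other case, the chain traverses the clock interval $[s+t/2,\ s+t-1]$, which lies in $[n_1,2at^{9/7}]$. Every group meeting this interval has length at most $t/16$. The groups contained in it therefore have total length at least $t/4$, and the chain must enter and pass the strict cycle of each.

Consider such a group, starting after $n\le t^{9/7}$ and of length $\ell\le Kn^{7/9}$. By Lemma 4.2, its strict cycle is passed with probability at most $\exp(-c_3n^{1/3})$. Moreover,
$$n^{1/3}=n^{-4/9}\,n^{7/9}\ge t^{-4/7}\,\ell/K.$$
Multiplying over the groups bounds the probability of this case by $\exp(-c_3t^{3/7}/(4K))$. Since $\mu_\theta(o)\ge2/3$, we have $\mathbb P_o^\theta(\tau>t)\le\frac32\mathbb P_\mu^\theta(\tau>t)$, and (1) follows.

*Proof of (2).* Let $x_0$ be the lead-in state $0$. Until the chain reaches $o$, its clock equals the time.

On the lead-in, $m_k\le-1/2$ by (4.3), so the increments (4.5) are at most $-1/(3k)$. If $n_1\ge e^{6b}$, then $\theta_{n_1}=\theta^c$ for every $\theta_0\in H$. By induction, Lemma 4.3 applies to every cycle entered before the first visit to $o$.

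That visit can occur in two ways. The first is the failure of a strict cycle. This has probability at most
$$\sum_{n\ge n_1}2\exp(-10^{-9}n^{1/3}),$$
which is below $\varepsilon/2$ for large $n_1$.

The second is the failure of a lenient cycle with $z<8$. In that case assign the credit the negative value $z-8$, and stop the credit process at the first visit to $o$. Observed at the ends of cycles, $2^{-z}$ is then a nonnegative supermartingale, because $\frac12+2^8\beta_j\le1$. By the maximal inequality, the credit becomes negative with probability at most $2^{-z_1}$. Choose $z_1$ so that this is below $\varepsilon/2$.

With probability at least $1-\varepsilon$, the chain thus never visits $o$. On that event, Lemma 4.3 and $t_j/n_j\to0$ give $\theta_n\to\theta^c$.

*Proof of (3).* If the unprojected chain visits $o$ only finitely often, then eventually its time and clock differ by a fixed integer $k_0$, and it passes all subsequent strict cycles. There are infinitely many strict cycles, so by Lemma 4.4 this has probability zero for each $k_0$. Hence $\mathbb P(\mathcal R)=1$.

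By Lemma 4.4 again, the iterates stay in a deterministic hyper-rectangle $H'$, which we may take to contain the origin. The unprojected algorithm therefore coincides with the algorithm projected onto $H'$. Part (1) and Lemma 3.2, applied with $H'$, give consistency. ∎

**Remark 4.6.** Part (1) bounds every moment of $\tau$ uniformly in $\theta$, so no moment condition on the frozen return times can replace (3.2). The failure is also invisible to the limit ODE. At $\theta^c$, the mean field $1-p_\theta/\rho$ equals $(-\tanh b,\tanh b)$, which points strictly into $H$.

The last result concerns finite state spaces, where the algorithm does converge eventually.

**Corollary 4.7.** *Let $\mathcal L$, $\rho$, $N_I$ and $H$ be as in Theorem 4.5, and let $\varepsilon\in(0,1)$. There are constants $n_1$ and $C$ such that, for arbitrarily large $N$, there is a finite model with irreducible aperiodic kernels and $F(+1)=F(-1)$ satisfying*
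$$\mathbb E_x^\theta\tau\le CN^{2/3}(\log N)^{1/3}\qquad\text{for all }x\in\mathcal X,\ \theta\in\mathbb R^2,$$
*in which the projected algorithm, started from a suitable state and any $\theta_0\in H$, satisfies*
$$\mathbb P\big(|\theta_n-\theta^c|\le\varepsilon\text{ for all }n_1\le n\le N\big)\ge1-\varepsilon.$$

**Proof.** Use $J$ cycles, all strict, with $t_j=\lceil A(n_j^2\log n_j)^{1/3}\rceil$. Send the chain to $o$ at the end of cycle $J$, and put $N=n_{J+1}$. The state space is finite, and the proof of Lemma 4.1 is unchanged.

Now $\beta_j\le2n_j^{-1000}$. For $n_1$ large, independently of $J$, we have $\sum_j\beta_j\le\varepsilon$ and $8t_j/n_j\le\varepsilon$ for all $j$. The lead-in argument and Lemma 4.3 give the second assertion.

A frozen chain completes the lead-in or its current cycle within $n_1+2+4t_J$ steps, unless it hits $o$ earlier. Each further cycle takes at most $4t_J$ steps and, by Lemma 4.2, ends at $o$ with probability at least $1/2$. Hence $\mathbb E_x^\theta\tau\le n_1+2+12t_J$, which gives the first assertion. ∎

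Writing $T=CN^{2/3}(\log N)^{1/3}$, the estimate thus remains wrong for order $T^{3/2}/\sqrt{\log T}$ steps. In particular, the convergence theorem of [10] cannot be strengthened to a guarantee of accuracy after a number of steps proportional to the worst frozen hitting time.

## A Standard Results

**Kac's formulas.** Consider an irreducible chain on a countable space with invariant probability $\mu$, and let $\tau$ be the first time $k\ge1$ at which it is at $o$. For bounded $f$ and integers $T\ge0$,
$$\mathbb E_o\sum_{i=0}^{\tau-1}f(X_i)=\frac{\mu(f)}{\mu(o)},\tag{A.1}$$
$$\mathbb P_\mu(\tau>T)=\mu(o)\sum_{t\ge T}\mathbb P_o(\tau>t).\tag{A.2}$$

**Hoeffding's inequality** [9]. If $\Sigma$ is a sum of $l$ independent random variables with values in $[-1,1]$, then $\mathbb P(|\Sigma-\mathbb E\Sigma|\ge a)\le2e^{-a^2/(2l)}$ for all $a>0$.

**Maximal inequality.** If $(Y_j)_{j\ge1}$ is a nonnegative supermartingale, then $\mathbb P(\sup_jY_j\ge1)\le\mathbb EY_1$.

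## References

[1] C. Andrieu, É. Moulines and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44 (2005), 283–312.

[2] C. Andrieu and M. Vihola. Markovian stochastic approximation with expanding projections. *Bernoulli* 20 (2014), 545–585.

[3] Y. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli* 16 (2010), 116–154.

[4] C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.* 21 (1982), 905–940.

[5] R. V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G. O. Roberts and J. S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.* 25 (2015), 3592–3623.

[6] C. Dai and J. S. Liu. The Wang–Landau algorithm as stochastic optimization and its acceleration. arXiv:1907.11985, 2019.

[7] G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz. Convergence of the Wang–Landau algorithm. *Math. Comp.* 84 (2015), 2297–2327.

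[8] W. R. Gilks, G. O. Roberts and S. K. Sahu. Adaptive Markov chain Monte Carlo through regeneration. *J. Amer. Statist. Assoc.* 93 (1998), 1045–1054.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[10] H. Hult and G.-J. Wu. Almost sure convergence of the accelerated weight histogram algorithm. arXiv:2109.04265, 2021.

[11] K. Łatuszyński, G. O. Roberts and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.* 23 (2013), 66–98.

[12] J. Lidmar. Improving the efficiency of extended ensemble simulations: the accelerated weight histogram method. *Phys. Rev. E* 85 (2012), 056708.

[13] V. Lindahl, J. Lidmar and B. Hess. Accelerated weight histogram method for exploring free energy landscapes. *J. Chem. Phys.* 141 (2014), 044110.

[14] C. Predescu, M. Snarski, A. Robinson-Mosher, D. Sritharan, T. Szalay and D. E. Shaw. Times Square sampling: an adaptive algorithm for free energy estimation. arXiv:2112.05109, 2021.

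[15] L. Szilard. Über die Entropieverminderung in einem thermodynamischen System bei Eingriffen intelligenter Wesen. *Z. Phys.* 53 (1929), 840–856.

[16] Z. Tan. Optimally adjusted mixture sampling and locally weighted histogram analysis. *J. Comput. Graph. Statist.* 26 (2017), 54–65.
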